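# Can Any Classifier Do More with the SVM's Support Vectors?: A Study of Sparsity and Efficiency in Normal Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two equally likely normal classes with a common covariance, Lee and Wang found that the support vector machine (SVM) loses much of the efficiency of linear discriminant analysis (LDA). We ask how much of this loss can be recovered by a method that depends on equally few training cases. We consider all procedures whose rule is determined by a set of support vectors, subject to two conditions: deleting other cases changes nothing, and cases that are ignored one at a time are ignored together. Such a procedure may be nonconvex or nonlinear, and may use the normal model. If a fraction $q$ of the cases are support vectors, we bound the asymptotic relative efficiency by an explicit function $e(q)$, times a factor that tends to one as the dimension grows. The value $e(q)$ is attained in every dimension. The ordinary SVM attains it at its own support fraction, and the convex losses $[(1-s)(1-\tau s)]_+$, $0\le\tau\le1$, trace the curve from there to LDA. Under the first condition alone, in any fixed dimension of at least two, the threshold for efficiency falls to $\sqrt n$ support vectors.

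**Key words:** Classification; Efficiency; Fisher Information; LDA; Sample Compression; Sparsity; SVM

## 1 Introduction

Efron (1975) measured the cost of discarding part of a probability model by comparing the excess error of logistic regression with that of LDA. Lee and Wang (2015) carried this comparison over to algorithmic methods. For two equally likely normal classes at Mahalanobis distance $\Delta$, they obtained the asymptotic relative efficiency (ARE)

$$\mathrm{ARE}_{SVM}=\Phi(a^*)\Big(1+\frac{\Delta^2}{4}\Big),\qquad\text{where }\ \frac{\phi(a^*)}{\Phi(a^*)}=\frac\Delta2. \tag{1}$$

Here $\phi$ and $\Phi$ are the standard normal density and distribution function. They also found that smoothing the hinge loss raises the efficiency, and that squared error loss matches LDA.

The factor $\Phi(a^*)$ in (1) is also the limiting fraction of support vectors. The SVM thus differs from LDA in two ways: it has no model, and its fit ignores most of the data. We ask which difference accounts for the loss. Could a method that knows the model do better with the same number of support vectors?

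Related work treats sparsity and efficiency separately. Steinwart (2003) and Bartlett and Tewari (2007) studied the limiting fraction of support vectors, the latter in relation to probability estimation. Mai and Liao (2019) and Taheri et al. (2020) showed that squared error is the best convex loss for high dimensional normal mixtures when sparsity is not required. Cotter et al. (2013) gave sparse approximations to the SVM under margin assumptions. Hanneke and Kontorovich (2019) proved worst-case lower bounds for agnostic sample compression, while Bousquet et al. (2020) and Campi and Garatti (2023) bounded the error of stable compression schemes. Kolossov et al. (2023) optimized the efficiency of subsamples selected independently and without the labels. Support vectors are instead selected jointly, using the labels and the fitted rule. To our knowledge, the best efficiency available under such selection has not been determined.

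We determine it for balanced normal classes, in the limit where the dimension grows after the sample size, and give explicit bounds in each dimension $p\ge2$. The competitors are all procedures satisfying the two conditions of Section 2.2. In this limit the SVM is optimal for its support fraction, at every $\Delta$. Knowledge of the model therefore cannot improve (1) unless more cases are used.

Section 2 sets out the framework. Section 3 constructs the efficiency curve and the methods that attain it. Section 4 proves the bound for arbitrary support vector procedures. Section 5 examines what happens when one of the two conditions is dropped, and Section 6 gives a finite-sample bound for growing dimensions. Section 7 concludes, and the Appendix contains the remaining proofs.

## 2 Background and Framework

### 2.1 Normal Setting

Let $Y=\pm1$ with equal probabilities, and let $X\mid Y\sim N_p(\mu_Y,\Sigma)$ with a fixed Mahalanobis distance $\Delta>0$. Write $m=\Delta/2$ and $d=p-1$. An affine transformation takes $X$ to the canonical form $(U,V')'$, where

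$$U\mid Y\sim N(mY,1),\qquad V\sim N_d(0,I),$$

and $V$ is independent of $(U,Y)$. The Bayes rule is $\delta_B=\mathrm{sgn}(U)$. The margin $Z=YU\sim N(m,1)$ is independent of $(Y,V)$.

### 2.2 Support Vector Procedures

To allow random subsampling and online methods, we attach an independent uniform tag $\omega\in[0,1]$ to each case. A data set $D$ is a finite set of cases $\zeta=(x,y,\omega)$. A *procedure* selects a subset $\kappa(D)\subset D$, its *support vectors*, and outputs a classification rule that depends on $D$ only through $\kappa(D)$. Both maps are measurable and defined on all finite sets. They may depend on the training sample size $n$ and on the model, but not on its unknown parameters.

We call it a *support vector procedure* if the following hold.

**S1.** If $\kappa(D)\subset D'\subset D$, then $\kappa(D')=\kappa(D)$.

**S2.** If $E$ is finite and disjoint from $D$, and $\kappa(D\cup\{\zeta\})=\kappa(D)$ for each $\zeta\in E$, then $\kappa(D\cup E)=\kappa(D)$.

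S1 is the stability condition of Bousquet et al. (2020). Conditions of both kinds appear in Gärtner et al. (2008), Campi and Garatti (2023), and Last and Molchanov (2022).

The main example is a convex margin loss $\rho\ge0$. Let $\hat\beta(D)$ be the least-norm minimizer of $\sum_D\rho(yf_\beta(x))$ over affine functions $f_\beta$ with $\|\beta\|\le n$. The norm bound only ensures that a minimizer exists. Let $\kappa(D)$ consist of the cases whose fitted margin is not interior to $\{\rho=0\}$.

Adding or deleting cases whose margins at $\hat\beta(D)$ are interior to $\{\rho=0\}$ leaves the criterion unchanged near $\hat\beta(D)$. By convexity, $\hat\beta(D)$ remains the least-norm minimizer. This proves S1. It also proves S2, because the hypothesis of S2 forces every $\zeta\in E$ to be such a case.

The same argument allows a kernel and a fixed continuous convex penalty. Both conditions survive restriction to the cases with $\omega\le t$. They also hold for a one-pass perceptron run in tag order, with $\kappa(D)$ the cases that trigger an update. Cross-validated tuning and pruning of a fitted rule need not satisfy them.

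### 2.3 Support Fraction and Relative Efficiency

Among the balanced normal models with distance $\Delta$, fix a compact neighborhood $\mathcal N$ of the canonical model. It may be arbitrarily small. Let $D_n$ be a sample of size $n$, $K=|\kappa(D_n)|$, and $\hat\delta$ the fitted rule, with error rate $R(\hat\delta)$. The *support fraction* is $\limsup_n\sup_{\mathcal N}EK/n$. Define

$$\mathcal E=\lim_{M\to\infty}\liminf_{n\to\infty}\ \sup_{\mathcal N}E\min\big\{M,\ n(R(\hat\delta)-R(\delta_B))\big\},\qquad \mathrm{ARE}=\frac{\mathcal E_{LDA}}{\mathcal E}.$$

The supremum excludes superefficiency at a single model. The truncation makes $\mathcal E$ depend only on limiting distributions, as in the calculations of Efron and of Lee and Wang.

Put $A=m\phi(m)/2$. The rule $\mathrm{sgn}(t_0+U+t'V)$ has error rate

$$\frac12\sum_{\pm}\Phi\Big(-\frac{m\pm t_0}{\sqrt{1+\|t\|^2}}\Big)=\Phi(-m)+A(t_0^2+\|t\|^2)(1+o(1)) \tag{2}$$

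as $(t_0,t)\to0$. Efron's limiting distribution for LDA gives $\mathcal E_{LDA}=Ap(1+m^2)/m^2$.

## 3 Efficiency of Margin-Based Methods

Call a convex loss $\rho$ *regular* if $\inf\rho=0$, $\rho'(0)$ exists and is negative, and $\rho$ grows at most exponentially. All the losses compared by Lee and Wang are regular. The following is their calculation in general form.

**Lemma 1.** *For a regular loss, $E\rho(cZ)$ has a unique minimizer $c>0$. The function $\psi(z)=-\rho'(cz)$ satisfies $E[Z\psi(Z)]=0$. The unpenalized linear classifier has support fraction $P(\psi(Z)\ne0)$ and*

$$\mathrm{ARE}=(1+m^2)\frac{(E\psi(Z))^2}{E\psi(Z)^2}. \tag{3}$$

For $0<q\le1$, define

$$F_q(b,\lambda)=\lambda q+E[(1-bZ)^2-\lambda]_+,\qquad \Lambda(q)=\min_{b\in\mathbb R,\ \lambda\ge0}F_q(b,\lambda),$$

and let

$$e(q)=(1+m^2)\Lambda(q).$$

Every random variable $w\in[0,1]$ satisfies

$$E[w(1-bZ)^2]\le\lambda Ew+E[(1-bZ)^2-\lambda]_+. \tag{4}$$

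Taking $w\equiv q$ gives

$$qE(1-bZ)^2\le F_q(b,\lambda). \tag{5}$$

Since also $F_q\ge\lambda q$, the convex function $F_q$ attains its minimum. Let $q_0=\Phi(a^*)$ and

$$\rho_\tau(s)=[(1-s)(1-\tau s)]_+,\qquad 0\le\tau\le1.$$

Thus $\rho_0$ is the hinge loss and $\rho_1$ is squared error.

**Theorem 1.** *In the balanced normal setting, the following hold for every $p\ge1$ and $\Delta>0$.*

*(a) $e(q)=(1+m^2)q$ for $q\le q_0$, and $e(q)<(1+m^2)q$ for $q>q_0$. Also $e(1)=1$.*

*(b) For each $\tau\in[0,1]$, the classifier with loss $\rho_\tau$ has a support fraction $q_\tau$ and $\mathrm{ARE}=e(q_\tau)$. The values $q_\tau$ cover $[q_0,1]$. For $q<q_0$, the SVM fitted to the cases with $\omega\le q/q_0$ has support fraction $q$ and $\mathrm{ARE}=e(q)$.*

*(c) Every regular loss whose unpenalized classifier has support fraction $q$ has $\mathrm{ARE}\le e(q)$.*

For (c), Lemma 1 gives $E\psi=E[\psi\cdot(1-bZ)]$ for every $b$. The Cauchy–Schwarz inequality and (4), with $w=I(\psi\ne0)$, give $(E\psi)^2\le\Lambda(q)E\psi^2$. We prove (a) and (b) in the next two subsections.

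### 3.1 Support Vector Machine

Since $E[Z;Z<m+a]=m\Phi(a)-\phi(a)$, the function $t\mapsto E[Z;Z<t]$ vanishes at $z_0=m+a^*$. It is negative for $t\le0$ and strictly increasing for $t>0$, so $z_0>0$. For the hinge loss, $\psi=I(Z<z_0)$. Lemma 1 then gives support fraction $q_0$ and recovers (1). Subsampling at rate $q/q_0$ multiplies both the support fraction and the ARE by $q/q_0$.

For $q\le q_0$, take $w=(q/q_0)I(Z<z_0)$ in (4). Then $Ew=q$ and $E[wZ]=0$, so

$$F_q(b,\lambda)\ge q+b^2E[wZ^2]\ge q=F_q(0,1).$$

Hence $\Lambda(q)=q$.

For $q_0<q<1$, let $t>z_0$ be the $q$-quantile of $Z$. For small $b>0$,

$$F_q(b,1-2bt)\le q-2btq+2bE(t-Z)_++b^2EZ^2=q-2bE[Z;Z<t]+b^2EZ^2<q.$$

Finally, (5) and the choice $\lambda=0$ give $\Lambda(1)=\min_bE(1-bZ)^2=1/(1+m^2)$. This proves (a).

### 3.2 Losses between Hinge and Squared Error

For $0\le\lambda<1$ and $\tau=(1-\sqrt\lambda)/(1+\sqrt\lambda)$,

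$$[(1-s)^2-\lambda]_+=(1-\lambda)\,\rho_\tau\Big(\frac{s}{1-\sqrt\lambda}\Big).$$

Rescaling a loss or its argument does not affect the limiting behavior of the classifier, so we work with the left side. Let $b>0$ minimize its expectation at $s=bZ$. Put $r=1-bZ$ and $q=P(r^2>\lambda)$.

Both partial derivatives of $F_q$ vanish at $(b,\lambda)$, with the right derivative used if $\lambda=0$. By convexity,

$$\Lambda(q)=F_q(b,\lambda)=E[r^2;r^2>\lambda].$$

Here $\psi$ is proportional to $rI(r^2>\lambda)$. The equation $E[Z\psi]=0$ gives $E[r;r^2>\lambda]=E[r^2;r^2>\lambda]$. Thus (3) equals $e(q)$.

Conversely, let $q_0<q<1$, and let $(b,\lambda)$ minimize $F_q$. Since $\Lambda(q)<q$, we have $\lambda<1$, and (5) shows that $b\ne0$. The derivative of $F_q$ in $\lambda$ is $q-P(r^2>\lambda)$, which is negative at $\lambda=0$. It therefore vanishes at the minimizer, and $q$ is the support fraction of the corresponding loss. Squared error has $q=1$. This completes the proof of Theorem 1. ∎

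## 4 Comparisons with Arbitrary Support Vector Procedures

### 4.1 Information in the Support Vectors

A set of support vectors carries information both through its members and through the fact that the other cases were ignored. The next lemma shows that the second contribution is small in high dimensions.

It is a fixed-sample relative of the conditioning and variance formulas for Poisson hulls in Last and Molchanov (2022), and plays the role of the sequential information bound of Wolfowitz (1947). The last step of its proof is the sampling lemma of Gärtner and Welzl (2001).

**Lemma 2.** *Assume S1 and S2, and put $S=\kappa(D_n)$. Let $g(\zeta)$ be a square integrable vector with mean zero, whose covariance matrix has largest eigenvalue $\nu$. Then $T=E[\sum_{i=1}^ng(\zeta_i)\mid S]$ satisfies*

$$E\|T\|^2\le E\sum_{\zeta\in S}\|g(\zeta)\|^2+\nu EK.$$

*Proof.* Let $N(S)=\{\zeta\notin S:\kappa(S\cup\{\zeta\})=S\}$. For $S\subset D$, conditions S1 and S2 give

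$$\kappa(D)=S\iff\kappa(S)=S\ \text{ and }\ D\setminus S\subset N(S). \tag{6}$$

Given the support vectors and their indices, the other cases are therefore independent draws from $P(\cdot\mid N(S))$. Put $\bar g(S)=E[g\mid N(S)]$, with value zero if $P(N(S))=0$. The variance decomposition gives

$$nE\|g\|^2=E\|T\|^2+E\sum_{\zeta\in D_n\setminus S}\|g(\zeta)\|^2-E[(n-K)\|\bar g(S)\|^2].$$

Consequently,

$$E\|T\|^2=E\sum_{\zeta\in S}\|g(\zeta)\|^2+E[(n-K)\|\bar g(S)\|^2].$$

Let $S^-=\kappa(D_n\setminus\{\zeta_n\})$. By S1 and (6), $\zeta_n\notin S$ exactly when $\zeta_n\in N(S^-)$, and then $S=S^-$. By exchangeability, the last term equals $nE[P(N(S^-))\|\bar g(S^-)\|^2]$.

For any event $N$, the Cauchy–Schwarz inequality gives $\|E[g;N]\|^2\le\nu P(N)(1-P(N))$. The last term is thus at most

$$\nu nE[1-P(N(S^-))]=\nu nP(\zeta_n\in S)=\nu EK.\qquad∎$$

### 4.2 Upper Bound on the ARE

Let $t\ge0$ be the upper $q$-quantile of $\chi_d^2$, and define

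$$C_d(q)=E[\chi_d^2\mid\chi_d^2>t]=t+\frac{E(\chi_d^2-t)_+}{q}.$$

Write $L=\log(1/q)$. For $0<s<1/2$, Jensen's inequality gives

$$s(C_d(q)-d)\le L+\log Ee^{s(\chi_d^2-d)}\le L+\frac{ds^2}{1-2s}.$$

Optimizing over $s$, as in Laurent and Massart (2000), yields

$$C_d(q)\le d+2\sqrt{dL}+2L. \tag{7}$$

**Theorem 2.** *In the balanced normal setting with $p\ge2$, every support vector procedure with support fraction at most $q\in(0,1]$ satisfies*

$$\mathrm{ARE}\le e(q)\,\frac{p\,(C_{p-1}(q)+1)}{(p-1)^2}.$$

*For fixed $q$ and $\Delta$, the supremum of the ARE over these procedures is therefore $e(q)(1+O(p^{-1/2}))$ as $p\to\infty$.*

*Proof.* The second statement follows from the first, (7) and Theorem 1. For the first, let $(b,\lambda)$ minimize $F_q$.

*Step 1: A least favorable family.* Put $c=mb-1$ and write $X=(X_1,W')'$. For $\theta\in\mathbb R^d$, let $P_\theta$ be the model under which

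$$U=X_1+\theta'W,\qquad V=W+c\theta U$$

and $Y$ have the canonical distribution. This linear map has determinant one, and $P_\theta\in\mathcal N$ for small $\theta$. The score is

$$s_\theta=-(U-mY)W-cUV-c(\theta'V)W.$$

Substituting $W=V-c\theta U$ shows that $s_\theta$ differs from

$$g=m(Y-bU)V$$

by a mean-zero term of $L^2(P_\theta)$ norm $O(\|\theta\|)$.

Fix $h>0$ and put $\varepsilon=h/\sqrt n$. Give $\theta$ the prior density $\varpi\propto(1-\|\theta\|^2/\varepsilon^2)_+^2$. Its information is $E\|\nabla\log\varpi\|^2=nJ/h^2$, where $J<\infty$ depends only on $d$.

*Step 2: From a rule to an estimator.* The excess error of any rule $\hat\delta$ under $P_\theta$ is

$$\int\phi(m)e^{-u^2/2}|\sinh(mu)|\,\phi_d(v)\,I(\hat\delta\ne\mathrm{sgn}\,u)\,dx_1\,dw,$$

where $\phi_d$ is the $N_d(0,I)$ density. Restrict the integral to $|x_1|\le\varepsilon\|w\|$. There $|u|\le2\varepsilon\|w\|$ and $\|v\|\le(1+2|c|\varepsilon^2)\|w\|$. Define $\sigma\le1$ by $\sigma^{-2}=4\varepsilon^2+(1+2|c|\varepsilon^2)^2$. The weight multiplying the indicator is at least $2A\sigma^d|u|\phi_{d,\sigma}(w)$, where $\phi_{d,\sigma}$ is the $N_d(0,\sigma^2I)$ density.

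Let

$$\hat t(w)=-\varepsilon\|w\|+\text{length}\{x_1:|x_1|\le\varepsilon\|w\|,\ \hat\delta(x_1,w)=-1\}.$$

For fixed $w$, let $\ell_+$ and $\ell_-$ be the lengths of the sets in this interval where $\hat\delta\ne\mathrm{sgn}\,u$, to the right and left of $-\theta'w$. Then $\hat t(w)+\theta'w=\ell_+-\ell_-$. The integral of $|u|$ over these sets is at least $(\ell_+^2+\ell_-^2)/2\ge(\ell_+-\ell_-)^2/2$.

Let $\hat\theta$ be the projection of $-\sigma^{-2}\int\hat t(w)w\,\phi_{d,\sigma}(w)\,dw$ onto the ball of radius $\varepsilon$. Bessel's inequality gives

$$R(\hat\delta)-R(\delta_B)\ge A\sigma^d\int(\hat t(w)+\theta'w)^2\phi_{d,\sigma}(w)\,dw\ge A\sigma^{d+2}\|\hat\theta-\theta\|^2.$$

The estimator $\hat\theta$ is a function of $S$. Since $n\|\hat\theta-\theta\|^2\le4h^2$, the bound survives truncation at any $M\ge4Ah^2$. As $\sigma\to1$,

$$\mathcal E\ge A\liminf_n\,nE\|\hat\theta-\theta\|^2, \tag{8}$$

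where the expectation includes the prior.

*Step 3: An information inequality.* We follow the van Trees argument (Gill and Levit 1995). Integration by parts in $\theta$ gives

$$d=E\Big[(\hat\theta-\theta)'\Big(\nabla\log\varpi+\sum_is_\theta(\zeta_i)\Big)\Big]. \tag{9}$$

We may replace the sum by $T_\theta=E_\theta[\sum_is_\theta(\zeta_i)\mid S]$, which has mean zero given $\theta$. Hence

$$d^2\le E\|\hat\theta-\theta\|^2\,\big(nJ/h^2+E\|T_\theta\|^2\big). \tag{10}$$

*Step 4: Bounding the information.* Replacing $s_\theta$ by $g$ changes $T_\theta$ by $O(\sqrt n\,\varepsilon)=O(1)$ in $L^2$. Put $r=1-bZ$, so that $\|g\|^2=m^2r^2\|V\|^2$ and $\mathrm{Cov}(g)=m^2Er^2\,I$.

Let $\xi=I(\zeta_1\in S)$. Uniformly in $\theta$, we have $E_\theta\xi\le q+o(1)$. By (4) and (5),

$$E_\theta[\xi r^2]\le\Lambda(q)+o(1),\qquad Er^2\le\Lambda(q)/q.$$

Since $r$ and $V$ are independent,

$$E_\theta[\xi r^2\|V\|^2]\le tE_\theta[\xi r^2]+Er^2\,E(\chi_d^2-t)_+\le\Lambda(q)C_d(q)+o(1).$$

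Lemma 2 now gives

$$n^{-1}E_\theta\|T_\theta\|^2\le m^2\Lambda(q)(C_d(q)+1)+o(1).$$

Substitute this in (10), apply (8), and let $h\to\infty$. We obtain

$$\mathcal E\ge\frac{Ad^2}{m^2\Lambda(q)(C_d(q)+1)},$$

and comparison with $\mathcal E_{LDA}$ proves the theorem. ∎

At $q=q_0$, the value $e(q)$ is exactly (1). The efficiency of the SVM can therefore be improved only by a factor $1+O(p^{-1/2})$ without more support vectors. By Theorem 1(a), $q_0$ is also the largest fraction at which the efficiency per support vector keeps its maximal limiting value $1+\Delta^2/4$. Letting $q\to0$ in Theorem 2 and using (7) shows that support fraction zero forces ARE zero for every $p\ge2$.

### 4.3 Numerical Comparison

Table 1 compares the SVM and the smooth SVM, which uses squared hinge loss, with $e(q)$. The smooth SVM owes its advantage over the SVM to a support fraction about twice as large. It does not make the best use of that fraction. At $\Delta=3$, the loss $\rho_\tau$ with the same fraction raises the ARE from 0.68 to 0.81.

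**Table 1:** Support fractions and relative efficiencies

| $\Delta$ | SVM: $q_0$ | SVM: ARE $=e(q_0)$ | Smooth SVM: $q$ | Smooth SVM: ARE | $e(q)$ | $\tau$ attaining $e(q)$ |
|---|---|---|---|---|---|---|
| 2 | 0.381 | 0.762 | 0.685 | 0.925 | 0.98 | 0.50 |
| 3 | 0.166 | 0.541 | 0.342 | 0.678 | 0.81 | 0.29 |
| 4 | 0.058 | 0.290 | 0.129 | 0.371 | 0.50 | 0.19 |

NOTE: The SVM and smooth SVM columns come from Tables 1 and 2 of Lee and Wang (2015). The last two columns are rounded numerical solutions of the equations in Section 3.2. The proofs do not use them.

## 5 Comparisons under Stability Alone

Much of the literature on stable compression assumes only S1. Under that condition alone, the need for a positive support fraction disappears, and the critical number of support vectors is $\sqrt n$.

**Theorem 3.** *Fix $p\ge2$ in the balanced normal setting.*

*(a) Every procedure satisfying S1 with $\sup_{\mathcal N}EK=o(\sqrt n)$ has $\mathrm{ARE}=0$.*

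*(b) If $k_n/\sqrt n\to\infty$, some procedure satisfying S1 has $K\le k_n$ for all large $n$ and $\mathrm{ARE}=1$.*

The construction for (b) adapts counting by the smallest random label (Cohen 1997), applied to subsets of cases. It takes exponential time and is not proposed for use. It shows that S2 cannot be omitted from Theorem 2.

## 6 Comparisons under Growing Dimensions

Lemma 2 holds for every sample size, so it also applies when the dimension grows with $n$. Let $\mu\sim N_p(0,m^2I/p)$. Given $\mu$, let the classes be equally likely with $X\mid Y\sim N_p(Y\mu,I)$.

**Theorem 4.** *Let $p\ge2$ and $0<k\le n$. Suppose that a support vector procedure outputs a linear rule and has $EK\le k$. Put $k'=k(C_p(k/n)+1)/p$. Averaging over $\mu$ and the data,*

$$ER(\hat\delta)\ge\Phi\left(-m\sqrt{1-\frac{(1-1/p)^2}{1+m^2k'/p}}\right).$$

*If $p\to\infty$, $k/p\to\alpha\in(0,\infty)$ and $\log(n/k)=o(p)$, the bound tends to $\Phi\big(-m\sqrt{\alpha m^2/(1+\alpha m^2)}\big)$. This limit is attained by $\mathrm{sgn}(x'\sum y_ix_i)$, with the sum taken over the cases with $\omega_i\le k/n$.*

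In this isotropic setting, $k$ support vectors selected from a subexponentially large sample are asymptotically worth no more than $k$ random cases.

## 7 Conclusion

For balanced normal classes in large dimension, the efficiency lost by the SVM is the cost of its sparsity. Among procedures satisfying S1 and S2, knowledge of the model does not reduce that cost. When more support vectors are allowed, one family of convex losses achieves the best limiting trade-off for all $\Delta$ simultaneously.

Two questions remain open. For fixed $p$, we have the exact optimum among unpenalized regular margin losses, but only upper and lower bounds among all support vector procedures. The gap is substantial when $p$ is small. We have also not treated unequal class proportions, where the SVM's intercept is inconsistent and would have to be estimated separately.

## Appendix

### Proof of Lemma 1

We use the asymptotic normality of convex M-estimators (Niemiro 1992; Theorem 1 of Lee and Wang 2015). Suppose that the risk is finite and has a unique minimizer $\beta^*$, that its Hessian $H$ there is positive definite, and that a subgradient of the loss is square integrable near $\beta^*$, with covariance $G$ at $\beta^*$. Then every measurable choice of empirical minimizer satisfies $\sqrt n(\hat\beta-\beta^*)\to N(0,H^{-1}GH^{-1})$ in distribution.

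The function $E\rho(cZ)$ is convex, has derivative $m\rho'(0)<0$ at zero, and tends to infinity with $c$. It thus has a minimizer $c>0$, at which $E[Z\psi]=0$.

Write the fitted margin as $\beta_1Z+\gamma'Q$, where $Q=Y(1,V')'$. The vector $Q$ is independent of $Z$, with mean zero and identity covariance. The risk is smooth for $\beta_1>0$, because we can differentiate the normal density of $Z$. Its gradient vanishes at $(c,0)$. Its Hessian there is block diagonal, with blocks

$$E[Z^2\rho''(cZ)]\quad\text{and}\quad E[\rho''(cZ)]\,I_p,$$

where $\rho''$ is understood as a measure. Both blocks are positive definite, since $\rho'(0)<0$ and $\rho\ge0$ force $\rho''$ to have mass in $(0,\infty)$. The minimizer is therefore unique.

Integration by parts gives $cE\rho''(cZ)=E[(Z-m)\rho'(cZ)]=mE\psi$. The block of $G$ for $\gamma$ is $E\psi^2\,I_p$. Hence

$$\sqrt n\,\frac{\hat\gamma}{\hat\beta_1}\to N_p\Big(0,\frac{E\psi^2}{m^2(E\psi)^2}I\Big),$$

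and (2) gives (3). Consistency and the uniform law of large numbers for half-spaces give the support fraction.

The set of unconstrained minimizers is affine equivariant, and these limits hold for every choice from it. They are therefore uniform over the compact set $\mathcal N$, on which the bound $\|\beta\|\le n$ is asymptotically inactive. ∎

### Proof of Theorem 3

(a) Use Steps 1 and 2 of Theorem 2 with $c=0$. Neither step uses S2, and (8) and (9) remain valid. The score $s_\theta=-(U-mY)V$ has a symmetric distribution that does not depend on $\theta$. Split it into the mean-zero parts $s^{(1)}=s_\theta I(\|s_\theta\|\le B)$ and $s^{(2)}=s_\theta-s^{(1)}$. Since $\|\hat\theta\|\le h/\sqrt n$,

$$\Big|E\,\hat\theta'\sum_is^{(2)}(\zeta_i)\Big|\le h\,(E\|s^{(2)}\|^2)^{1/2}.$$

Let $\hat\theta_{-i}$ be the estimator computed without $\zeta_i$. Given $\theta$, it is independent of $\zeta_i$. By S1, it equals $\hat\theta$ unless $\zeta_i\in S$. Thus

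$$\Big|E\,\hat\theta'\sum_is^{(1)}(\zeta_i)\Big|=\Big|\sum_iE(\hat\theta-\hat\theta_{-i})'s^{(1)}(\zeta_i)\Big|\le\frac{2hB\,EK}{\sqrt n}\to0.$$

Letting $n\to\infty$ and then $B\to\infty$ shows that the score term in (9) tends to zero. The Cauchy–Schwarz inequality and (8) give $\mathcal E\ge Ad^2h^2/J$. Since $h$ is arbitrary, $\mathcal E=\infty$.

(b) We first estimate the number $N$ of cases whose $(x,y)$ lies in a given set, using at most $k\ge2$ support vectors. If $N<k$, select them all and put $\hat N=N$. Otherwise select the $k$-subset $T$ of these cases that minimizes

$$H(T)=\sum_{i\in T}\omega_i\pmod 1,$$

breaking ties in a fixed order. This selection satisfies S1. Define the real number $\hat N\ge k$ by $\binom{\hat N}{k}=1/\min_TH(T)$.

Given the $(x_i,y_i)$, the values $H(T)$ are uniform and pairwise independent, because each of two distinct $k$-subsets contains a tag that the other does not. Put $\eta=\log\{\binom Nk\min_TH(T)\}$. The union bound gives $P(\eta<-t)\le e^{-t}$. Chebyshev's inequality for the number of subsets with $H(T)\le e^t/\binom Nk$ gives $P(\eta>t)\le e^{-t}$.

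For $x\ge k$, the derivative of $\log\binom xk$ with respect to $\log x$ is at least $k$. Hence $|\log(\hat N/N)|\le|\eta|/k$, and

$$E[\,|\hat N-N|\mid N]\le N\,E[e^{|\eta|/k}-1\mid N]\le\frac{2N}{k-1}. \tag{11}$$

LDA depends on the sample averages of $y$, $x_j$, $yx_j$ and $x_jx_l$. Let $f\ge0$ be the positive or negative part of one of these functions. Then $\sup_{\mathcal N}Ef^2<\infty$. For $|j|\le\lceil\log_2n\rceil$, let $B_j$ be the set on which the binary digit of $f$ with value $2^j$ is one. The omitted digits have expected total at most $(1+Ef^2)/n$.

Estimate the count in $B_j$ as above, with subsets of size $2+\lfloor k/(1+j^2)\rfloor$. Estimate the sample average of $f$ by $n^{-1}\sum_j2^j\hat N_j$. By (11), the expected absolute error is at most

$$\frac2k\sum_j2^j(1+j^2)\min\{1,4^{-j}Ef^2\}+O(1/n)=O(1/k+1/n).$$

Let $\kappa$ be the union of all these selections. It satisfies S1, and each selection can be recomputed from it. Its size is $O(k+\log n)$, so we can take $k$ proportional to $k_n$ and have $K\le k_n$ for large $n$.

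Every sample average is then recovered with error $o_P(n^{-1/2})$, uniformly over $\mathcal N$. The LDA coefficients are smooth functions of these averages near their population values. Substituting the estimates leaves their limiting distribution unchanged, so the ARE is one. ∎

### Proof of Theorem 4

The score for $\mu$ is $g=YX-\mu\sim N_p(0,I)$. Let $t$ be the upper $k/n$-quantile of $\chi_p^2$, and let $T=E[\sum_ig(\zeta_i)\mid S,\mu]$. Applying Lemma 2 given $\mu$ and averaging,

$$E\|T\|^2\le tEK+nE(\chi_p^2-t)_++EK\le pk'.$$

Let $\beta$ be the unit normal vector of the fitted rule, chosen arbitrarily if the rule is constant. Put $\Pi=I-\beta\beta'$, and let $\varpi$ be the density of $\mu$, whose information is $p^2/m^2$. Since $\Pi$ is a function of $S$, integration by parts gives

$$p-1=-E[(\Pi\mu)'(\nabla\log\varpi+T)].$$

Therefore

$$E(\beta'\mu)^2=m^2-E\|\Pi\mu\|^2\le m^2-\frac{(p-1)^2}{p^2/m^2+pk'}.$$

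Any rule based on $\beta'X$ has error at least $\Phi(-|\beta'\mu|)$. The function $x\mapsto\Phi(-\sqrt x)$ is convex and decreasing, so Jensen's inequality proves the bound. Under the stated growth conditions, (7) gives $k'/k\to1$.

For the subsampled rule, the average of $y_ix_i$ is $N_p(\mu,I/K)$ given $\mu$ and $K\ge1$, and $K/p\to\alpha$ in probability. Its unit direction $\beta$ satisfies $\beta'\mu\to m^2/\sqrt{m^2+1/\alpha}$ in probability, which gives the stated limit. ∎

## References

Bartlett, P. L. and Tewari, A. (2007). Sparseness vs estimating conditional probabilities: some asymptotic results, *Journal of Machine Learning Research* **8**: 775–790.

Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound, *Conference on Learning Theory*.

Campi, M. C. and Garatti, S. (2023). Compression, generalization and learning, *Journal of Machine Learning Research* **24**.

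Cohen, E. (1997). Size-estimation framework with applications to transitive closure and reachability, *Journal of Computer and System Sciences* **55**: 441–453.

Cotter, A., Shalev-Shwartz, S. and Srebro, N. (2013). Learning optimally sparse support vector machines, *International Conference on Machine Learning*, 266–274.

Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis, *Journal of the American Statistical Association* **70**: 892–898.

Gärtner, B., Matoušek, J., Rüst, L. and Škovroň, P. (2008). Violator spaces: structure and algorithms, *Discrete Applied Mathematics* **156**: 2124–2141.

Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization, *Discrete and Computational Geometry* **25**: 569–590.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* **1**: 59–79.

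Hanneke, S. and Kontorovich, A. (2019). A sharp lower bound for agnostic learning with sample compression schemes, *Algorithmic Learning Theory*.

Kolossov, G., Montanari, A. and Tandon, P. (2023). Towards a statistical theory of data selection under weak supervision, *arXiv* 2309.14563.

Last, G. and Molchanov, I. (2022). Poisson hulls, *arXiv* 2212.02150.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection, *The Annals of Statistics* **28**: 1302–1338.

Lee, Y. and Wang, R. (2015). Does modeling lead to more accurate classification?: A study of relative efficiency in linear classification, *Journal of Multivariate Analysis* **133**: 232–250.

Mai, X. and Liao, Z. (2019). High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss, *arXiv* 1905.13742.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization, *The Annals of Statistics* **20**: 1514–1533.

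Steinwart, I. (2003). Sparseness of support vector machines, *Journal of Machine Learning Research* **4**: 1071–1105.

Taheri, H., Pedarsani, R. and Thrampoulidis, C. (2020). Optimality of least-squares for classification in Gaussian-mixture models, *IEEE International Symposium on Information Theory*.

Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes, *The Annals of Mathematical Statistics* **18**: 215–230.
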